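# Distribution-Free Detection of an Anomalous Interval: The Price of Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the null distribution is unknown, a scan for an anomalous interval can be calibrated by permutation or applied to the ranks. Arias-Castro, Castro, Tánczos and Wang showed that, in a fixed natural exponential family, the first option loses nothing to first order and the second at most a constant factor. We ask how much loss is inherent in the use of ranks. Consider an interval of length $k$ among $N$ observations, with $(\log N)^3\le k\le N/\log N$, and natural exponential families with bounded likelihood ratio. Let $L=\log(N/k)$. Up to terms of order $\sqrt L$, a permutation scan needs Kullback–Leibler information $L$, as does the oracle. We prove that the best rank test needs, in the worst case over the family,
$$L+\Theta\Big(\min\big\{L^{1/3}(\log k)^{2/3},\ (L\log k)^{1/2}\big\}\Big).$$
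In this worst-case sense every rank test loses a constant factor when $k=N^\beta$, and an unbounded factor when $k=N^{1-o(1)}$. The upper bound is attained by a tuning-free scan over all increasing scores. For a family that does not change with $N$, the first-order loss can be avoided if the variance is finite, but in general not if only the moments of order below two are finite.

## 1 Introduction

Scan statistics are used in surveillance, imaging and genomics to look for a stretch of unusually large measurements. The distribution of the ordinary measurements is often unknown. Arias-Castro, Castro, Tánczos and Wang (2018), henceforth ACTW, analyze two ways of dealing with this.

- *Permutation.* The scan is compared with its values on permuted data. This must be redone for each dataset.
- *Ranks.* The scan is applied to the ranks. One calibration then serves all datasets of the same size.

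In a fixed natural exponential family, their permutation scan matches the oracle scan to first order. Their guarantee for the rank scan requires an amplitude larger by a factor that depends on the family, about $1.023$ in the normal model. That factor belongs to one statistic, the rank sum, and ACTW point out that other increasing scores can be used. Is there a rank test that is as good as the permutation scan in all exponential families at once? If not, how close can one get?

We show that there is no such test, and we determine the order of the loss. The reason is simple to describe. Every natural exponential family has the same sufficient statistic, the sum of the observations, and a permutation test can use it. On the scale of ranks, the corresponding score is the null quantile function, which the ranks do not reveal. A rank test therefore has to search over scores as well as locations.

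### 1.1 General setting

We observe independent real variables $(X_v:v\in\mathcal V)$, where $\mathcal V=\{1,\dots,N\}$. Under the null hypothesis they share an unknown distribution $F_0$. Under the alternative, those in an interval $\mathcal S$ of length $k$ have distribution $F_\theta$ instead.

Let $R_v$ be the rank of $X_v$, with ties broken at random. A *rank test* is any test, possibly randomized, that depends on the data only through $(R_v)$. The level $\alpha\in(0,1)$ is fixed throughout.

### 1.2 Exponential models

For $\theta>0$ with $\varphi_0(\theta)=\int e^{\theta x}dF_0(x)<\infty$, the law $F_\theta$ has density $f_\theta(x)=e^{\theta x}/\varphi_0(\theta)$ with respect to $F_0$. An *instance* is a triple $(F_0,\theta,\mathcal S)$. Unless stated otherwise, all three entries may depend on $N$. We measure its strength by the information
$$I=k\,\mathrm{KL}(F_\theta\,\|\,F_0).$$
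For a fixed $F_0$ of variance $\sigma_0^2$ and $\theta\to0$, we have $I\sim k\theta^2\sigma_0^2/2$.

Our uniform results concern the instances that satisfy, for a fixed $B>1$,
$$f_\theta\le B\qquad F_0\text{-almost everywhere}.\tag{1}$$
This is mild in the regime of ACTW. If $F_0$ is fixed, $k\gg(\log N)^3$ and $\theta^2=O(\log N/k)$, then conditioning $F_0$ on $\{x\le1/\theta\}$ yields (1) and changes the law of the data by $o(1)$ in total variation.

Write $L=\log(N/k)$ and $D=\log k$. The lower bound holds in the range
$$(\log N)^3\le k\le N/\log N.\tag{2}$$

### 1.3 The price of ranks

The oracle and a permutation scan both have detection boundary $I=L$, up to terms of order $\sqrt L$. Let $y_*>1$ solve the first equation below, and define $\Delta$ by the second:
$$(y_*-1)^2(y_*+2)=\frac{2L}{D},\qquad \Delta=\tfrac32(y_*-1)D.\tag{3}$$
Treating $y_*\le2$ and $y_*>2$ separately gives
$$\Delta\asymp\min\{L^{1/3}D^{2/3},\sqrt{LD}\},\qquad \Delta\le\min\{2L^{1/3}D^{2/3},\tfrac32\sqrt{LD}\}.\tag{4}$$

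**Contribution 1:** *In the range (2), every rank test is powerless against some instance that satisfies (1) and has information at least $L+c\Delta$, up to terms of order $\sqrt L$ (Theorem 1). When $k=N^{\beta+o(1)}$ with $0<\beta<1$, one fixed family of infinite variance defeats the test along a subsequence (Theorem 2).*

**Contribution 2:** *An explicit rank scan, which knows neither $k$ nor $F_0$, is powerful under (1) and (2) once the information exceeds $L+(1+\varepsilon)\Delta$, again up to terms of order $\sqrt L$ (Theorem 3).*

### 1.4 Related work

The analysis of ACTW has been carried over to submatrices (Arias-Castro and Liu, 2017) and to higher criticism (Stoepker et al., 2023). Rohde (2008) and Walther and Perry (2022) study multiscale tests based on ranks. These works analyze particular statistics. We know of no earlier lower bound that separates all rank tests from permutation tests in a scanning problem.

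Adapting the scores to one fixed distribution is a classical idea (Behnen and Neuhaus, 1989), recently used in sequential detection by Bhattacharyya and Ramdas (2026). Our lower bound shows that, for scanning, such adaptation cannot be uniform.

For fixed-level testing against the monotone cone in $\mathbb R^d$ under Gaussian noise, Wei et al. (2019) find a squared separation radius of order $\sqrt{\log d}$. This corresponds to $L\asymp1$ in (4), and one of our two priors follows their idea of placing sparse jumps at geometric scales. The other uses staircase perturbations, as in lower bounds for monotone density estimation (Birgé, 1987).

Our local statistic is a likelihood version of Behnen's rank statistic, whose null limit law is due to Groeneboom and Pyke (1983). See also Dykstra et al. (1995), Woodroofe and Sun (1999) and Groeneboom (2019). Scanning requires a bound far out in the tail, which we provide in Lemma 2.

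### 1.5 Content and notation

Sections 2 and 3 give the oracle and permutation benchmarks. Section 4 contains the lower bounds, and Section 5 the rank scan that matches them in order. Section 6 is a discussion, and the proofs are in Section 7.

Limits are taken as $N\to\infty$, and $\omega=\omega_N$ is an arbitrary sequence tending to infinity. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 2 When the null distribution is known

The following bound is standard; compare Dümbgen and Spokoiny (2001).

**Proposition 1.** *Assume (1), $k=o(N)$ and $I\le L-\omega\sqrt L$. Any test of level $\alpha$, even one that knows $F_0$, $\theta$ and $k$, has power at most $\alpha+o(1)$ against some interval of length $k$.*

The term $\sqrt L$ reflects the fluctuations of the log-likelihood ratio near the boundary. It sets the precision of our comparisons.

## 3 Calibration by permutation

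To reach $\log(N/k)$ rather than $\log N$, we use a weighted Bonferroni correction over an approximating net, following Walther and Perry (2022). For $0\le\ell\le\lfloor\log_2N\rfloor$, put
$$q_\ell=\lfloor\log_2N\rfloor-\ell+1,\qquad \delta_\ell=\lceil2^\ell/q_\ell\rceil,\qquad \kappa_\ell=\frac1{4q_\ell^42^{q_\ell}}.$$
Let $\mathbb S_\ell$ consist of the intervals $\{i\delta_\ell+1,\dots,j\delta_\ell\}\subset\mathcal V$ of length at most $2^{\ell+1}$. Given a valid P-value $p_{\mathcal T}$ for each interval $\mathcal T$, we reject when
$$p_{\mathcal T}\le\alpha\kappa_\ell\quad\text{for some }\ell\text{ and some }\mathcal T\in\mathbb S_\ell.\tag{5}$$

**Lemma 1.** *The test (5) has level at most $\alpha$. If $k=o(N)$, every interval of length $k$ contains some $\mathcal T\in\mathbb S_\ell$ with $|\mathcal T|=k(1-O(1/L))$ and $\log(1/\kappa_\ell)=L+O(\log L)$.*

By the *permutation scan* we mean (5), with $p_{\mathcal T}$ the permutation P-value of $\sum_{v\in\mathcal T}X_v$. The next result is a uniform variant of Theorem 1 in ACTW.

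**Proposition 2.** *Assume (1), $k=o(N)$ and $I\ge L+\omega\sqrt L$. The permutation scan has power tending to 1.*

## 4 A lower bound for all rank tests

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume (2). For every sequence of rank tests of level $\alpha$, there is a sequence of instances with $|\mathcal S|=k$ such that:*

1. *$F_0$ is continuous and compactly supported, and $\|f_\theta-1\|_{L^\infty(F_0)}\to0$;*
2. *$I\ge L+c\Delta-\omega\sqrt L$ for all large $N$;*
3. *the power is at most $\alpha+o(1)$.*

The tests may know $k$. Since $F_0$ is continuous, the treatment of ties plays no role. Property 1 also gives $I\sim k\theta^2\sigma_0^2/2$, so a loss in information is a loss in squared amplitude.

We have $\Delta\gg\sqrt L$ exactly when $\log k\gg(\log N)^{1/4}$. In that case, taking $\omega$ to grow slowly, the permutation scan has power tending to 1 on the same instances. Two special cases are worth stating.

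- If $k=N^\beta$ with $0<\beta<1$, the relative loss is
$$\frac{\Delta}{L}\asymp\min\{\gamma^{2/3},\gamma^{1/2}\},\qquad \gamma=\frac{\beta}{1-\beta}.$$
For small $\beta$, we have $L+c\Delta\ge(1+\beta)\log N$. No rank test then attains uniformly even the boundary $\log N$ in Theorem 1 of ACTW.
- If $k=N^{1-o(1)}$, then $\Delta/L\to\infty$. The worst-case efficiency of every rank test, relative to the permutation scan, tends to zero.

### A fixed null distribution

In Theorem 1 the null distribution changes with $N$. Under the moment assumptions of ACTW this is necessary for a first-order loss, as a classical adaptation argument shows.

**Proposition 3.** *There is one sequence of rank tests of level $\alpha$ with the following property. Fix $\tau>1$ and any $F_0$ with variance $\sigma_0^2\in(0,\infty)$ and $\varphi_0(t)<\infty$ for some $t>0$. If $\log N\ll k\ll N$ and $\theta=\tau\sigma_0^{-1}\sqrt{2L/k}$, then the power tends to 1.*

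Here $I\sim\tau^2L$, so the oracle boundary is attained. This is no longer possible if the second moment is replaced by any lower moment.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose $\log k/\log N\to\beta\in(0,1)$. For every sequence of rank tests of level $\alpha$, there is a single continuous $F_0$ on $(-\infty,0]$, with finite absolute moments of all orders below 2, and there are $\theta_N$ and intervals $\mathcal S_N$ of length $k$, such that*
$$f_{\theta_N}\le2\quad\text{and}\quad I\ge L+c\Delta\qquad\text{for all large }N,$$
*while the lower limit of the power is at most $\alpha$.*

Proposition 2 needs no moment assumption, so the permutation scan is powerful against these alternatives too.

## 5 Scanning the ranks

Since the right score is unknown, we choose it by maximum likelihood. For an interval $\mathcal T$ of length $n$, let
$$\Lambda_{\mathcal T}=\sup\Big\{\sum_{v\in\mathcal T}\log h(R_v):\ 0<h(1)\le\dots\le h(N),\ \frac1N\sum_{j=1}^Nh(j)=1\Big\}.\tag{6}$$
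Allowing $h$ to vanish does not change the supremum. It can be computed from the sorted ranks in $\mathcal T$ by pooling adjacent violators.

**Lemma 2.** *Under the null hypothesis, for all $1\le n\le N$ and $y\ge1$,*
$$\log\mathbb E\exp\{(1-y^{-2})\Lambda_{\mathcal T}\}\le(y-1)\log n+5y^2.$$

By Markov's inequality,
$$p_{\mathcal T}=\inf_{y\ge1}\exp\big\{(y-1)\log n+5y^2-(1-y^{-2})\Lambda_{\mathcal T}\big\}\tag{7}$$
is at least the exact P-value of $\Lambda_{\mathcal T}$, and is therefore valid. We call (5) with these P-values the *isotonic rank scan*. It needs no tuning and no simulation.

**Theorem 3.** *The isotonic rank scan has level at most $\alpha$. Fix $\varepsilon>0$, and assume (1) and $k\le N/\log N$. The power tends to 1 if*
$$I\ge L+(1+\varepsilon)\Delta+\omega\sqrt L.$$

For example, $k=\sqrt N$ gives $y_*=\sqrt3$ and $L+\Delta<2.1L$. So $2.1$ times the oracle information suffices for all instances satisfying (1). By comparison, the amplitude factor in the rank-sum guarantee of ACTW is unbounded over families. It equals $(3p(1-p))^{-1/2}$ for a Bernoulli$(p)$ null.

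When $\log k=O((\log N)^{1/4})$ we have $\Delta=O(\sqrt L)$, and Theorem 3 gives the same guarantee as Proposition 2. Together with Theorem 1, this locates the interval length at which ranks start to cost something at this precision.

## 6 Discussion

Uniformly over exponential families satisfying (1), permutation attains the oracle boundary, whereas ranks require additional information of order $\Delta$.

*The constant.* We have determined the order of the excess but not its sharp constant. The value of $c$ given by our proof is small, and we do not claim that the constant in Theorem 3 is optimal.

*Short intervals.* Theorem 3 places no lower limit on $k$. When $k\asymp\log N$ we have $\Delta=o(\sqrt L)$, so under (1) the isotonic rank scan attains the oracle boundary there as well.

*Other anomaly classes.* The lower bounds use only that there are $\lfloor N/k\rfloor$ disjoint candidate sets of size $k$. They hold for any class with this property.

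## 7 Proofs

It suffices to treat $\omega\le\sqrt L/2$, since decreasing $\omega$ strengthens each statement. Put $\eta=k/N=e^{-L}\le1/L$. Integrals without limits are over $(0,1)$.

### 7.1 Preliminaries

Let $Q$ be the quantile function of $F_0$. We may write $X_v=Q(U_v)$, where the $U_v$ are independent, uniform on $(0,1)$ outside $\mathcal S$, and have the nondecreasing density $f=f_\theta\circ Q$ inside $\mathcal S$. Because $f$ is constant wherever $Q$ is, ranking the $U_v$ amounts to ranking the $X_v$ with ties broken at random. **A rank test is thus a function of $(U_v)$ that does not depend on $F_0$.**

For a density $h$, put $K(h)=\int h\log h$ and $\chi^2(h)=\int(h-1)^2$. Then $I=kK(f)$. The elementary inequalities
$$\frac{(x-1)^2}{2\max(x,1)}\le x\log x-x+1\le(x-1)^2,\qquad x\log^2x\le(x-1)^2$$
give
$$K(h)\le\chi^2(h)\le2\|h\|_\infty K(h),\qquad \int h\log^2h\le\chi^2(h).\tag{8}$$
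For $\mathcal T\subset\mathcal S$, let $Y_{\mathcal T}=\sum_{v\in\mathcal T}\log f(U_v)$. Under (1), it follows that
$$\mathbb EY_{\mathcal T}=|\mathcal T|\,I/k,\qquad \operatorname{Var}Y_{\mathcal T}\le2BI.\tag{9}$$

Let $\nu$ be a prior on densities, and put $Z_f=\prod_{i=1}^kf(U_i)$ and $\bar Z=\int Z_f\,d\nu(f)$. Write $\mathbb E_0$ for expectation under uniform sampling, and $\mathbb P_\nu$ for the law with density $\bar Z$.

**Lemma 3.** *Draw $f$ from $\nu$, and draw $\mathcal S$ uniformly from $b=\lfloor N/k\rfloor$ disjoint intervals of length $k$. For any $t\in(0,\infty]$, a level $\alpha$ test based on $(U_v)$ has average power at most*
$$\alpha+\mathbb P_\nu(\bar Z>t)+\big(2e^{-L}\,\mathbb E_0[\bar Z^2\mathbf 1_{\{\bar Z\le t\}}]\big)^{1/2}.$$
*The last expectation is at most $t$.*

*Proof.* Let $\bar Z_j$ be $\bar Z$ computed on the $j$th interval, and let $W=b^{-1}\sum_j\bar Z_j\mathbf 1_{\{\bar Z_j\le t\}}$. The average power of a test $\phi$ is
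$$\mathbb E_0\Big[\phi\,b^{-1}\sum_j\bar Z_j\Big]\le\mathbb E_0[\phi W]+\mathbb P_\nu(\bar Z>t).$$
Since $\mathbb E_0W\le1$, we have $\mathbb E_0[\phi W]\le\alpha+(\operatorname{Var}_0W)^{1/2}$. The $\bar Z_j$ are independent with mean 1 under the null, and $b\ge e^L/2$. Both claims follow. ∎

The next lemma is the vector form of Theorem 4 in Hoeffding (1963).

**Lemma 4.** *Let $A$ be a uniformly random $n$-subset of $\mathcal V$, and let $C\in\mathbb R^N$ be the vector of counts of $n$ independent uniform draws from $\mathcal V$. Then $\mathbb E\Psi(\mathbf 1_A)\le\mathbb E\Psi(C)$ for every convex $\Psi$.*

*Proof.* Obtain $A$ by completing the set of distinct draws at random to size $n$. By symmetry $\mathbb E[C\mid A]=\mathbf 1_A$. Now apply Jensen's inequality. ∎

### 7.2 Proofs of Propositions 1 and 2

For Proposition 1, use Lemma 3 with $\nu$ a point mass and $t=\exp(L-\omega\sqrt L/2)$. By (9) and Chebyshev's inequality, $\mathbb P_\nu(\bar Z>t)\to0$.

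For Proposition 2, take $\mathcal T\subset\mathcal S$ from Lemma 1. Put $n=|\mathcal T|$ and $\bar f=N^{-1}\sum_vf(U_v)$. Since $\log f_\theta$ is affine and increasing, $p_{\mathcal T}$ is also the permutation P-value of $\prod_{v\in\mathcal T}f_\theta(X_v)$. Markov's inequality and Lemma 4 give
$$p_{\mathcal T}\le\bar f^{\,n}e^{-Y_{\mathcal T}}.$$
The variable $n(\bar f-1)$ has mean at most $\eta k\chi^2(f)$ and variance at most $B\eta k\chi^2(f)$. So $n\log\bar f\le O_P(1+\eta I)$ by (8). With (9), this yields
$$-\log p_{\mathcal T}\ge I-O_P(\sqrt I+I/L).$$
For fixed $C$ and large $N$, the map $x\mapsto x-C(\sqrt x+x/L)$ is increasing on $[L,\infty)$. Hence $-\log p_{\mathcal T}\ge L+\omega\sqrt L-O_P(\sqrt L)$, and (5) holds with probability tending to 1. ∎

### 7.3 Proofs of Theorems 1 and 2

Throughout this subsection $N$ is large and $d=\lfloor\frac12\log_2k\rfloor$. We let $\gamma$ be any number with $\gamma/2\le D/L\le2\gamma$. We build two priors, one for large $\gamma$ and one for bounded $\gamma$. Each has a *full* and a *truncated* version, and all estimates hold for both.

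*Step 1: The families.* Let $g$ be nonincreasing on $(0,1)$ with $0\le g(u)\le4u^{-1/2}$. Put $w(u)=g(u)+1-u$, and let $F_0$ be the law of $-w(U)$ for uniform $U$.

The function $w$ is strictly decreasing and at most $5u^{-1/2}$. So $F_0$ is continuous, is supported on $(-\infty,0]$, and has finite absolute moments of all orders below 2. Its support is compact if $g$ is bounded. The anomalous density is
$$f=e^{-\theta w}/\varphi,\qquad \varphi=\int e^{-\theta w}\in[1-10\theta,1].$$
We always take $\theta\le k^{-1/4}$, so that $\varphi^2\ge1/2$ and $f\le2$.

Let $z=1-e^{-\theta w}$. Then $f-1=(\int z-z)/\varphi$, and $\frac12\min(\theta w,1)\le z\le\min(\theta w,1)$. By (8),
$$\frac M{16}-25\theta^2\le K(f)\le2M,\qquad\text{where } M=\int\min(\theta w,1)^2.\tag{10}$$

*Step 2: Sparse jumps, for large $\gamma$.* Let $e_a=2^{a/2}\mathbf 1_{(0,2^{-a}]}$, so that $\int e_a=2^{-a/2}$ and $\int e_ae_{a'}=2^{-|a-a'|/2}$. For an integer $r\ge1$, draw $a_1,a_2,\dots$ independently, with $a_j$ uniform on $\{2rj-r+1,\dots,2rj\}$. Put
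$$g=\sum_{j\ge1}e_{a_j},\qquad \theta=k^{-1/2}.$$
A geometric sum shows that $g(u)\le4u^{-1/2}$. The truncated version keeps only the terms with $j\le s=\lfloor d/(2r)\rfloor$. In that version $\theta\|w\|_\infty\le5k^{-1/4}$, so $f\to1$ uniformly.

For $j\le s$, the interval $(2^{-a_j-1},2^{-a_j}]$ contributes at least $\theta^2/2$ to $M$. By (10),
$$I\ge s/32-25.\tag{11}$$

Let primes denote an independent draw from the prior. Since $\int ff'\le1+2\int zz'$,
$$\mathbb E_0\bar Z^2=\mathbb E\Big(\int ff'\Big)^k\le\mathbb E\exp\Big(2k\int zz'\Big).$$
Put $b_a=\min(1,\sqrt{k2^{-a}})$. Subadditivity of $\min(\cdot,1)$ gives $z\le\theta(1+\sum_jb_{a_j}e_{a_j})$. Therefore
$$k\int zz'\le6+\sum_{j,j'}b_{a_j}2^{-|a_j-a'_{j'}|/2}.$$
With $\bar s=\lceil\log_2k/(2r)\rceil$, we split the double sum into three parts.

- The terms with $j>\bar s$ have $a_j>\log_2k$. They add up to at most an absolute constant.
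- The terms with $j\le\bar s$ and $j'\ne j$ have $|a_j-a'_{j'}|>r$. They add up to at most $5\bar s\,2^{-r/2}$.
- The terms with $j=j'\le\bar s$ are bounded by $\xi_j=2^{-|a_j-a'_j|/2}$. These variables are independent, lie in $[0,1]$ and have mean at most $6/r$. Thus $\mathbb Ee^{2\xi_j}\le1+42/r$.

It follows that $\log\mathbb E_0\bar Z^2\le C_1(1+D/r^2)$ for an absolute constant $C_1\ge1$. Choose $r=\lceil2\sqrt{C_1\gamma}\rceil$. Then $\log\mathbb E_0\bar Z^2\le C_1+L/2$. By Lemma 3 with $t=\infty$, every rank test has average power at most $\alpha+o(1)$.

If $\gamma\ge1$, then $s\asymp\sqrt{LD}\to\infty$. So (11) gives $I\ge c_1\sqrt{LD}$ for an absolute constant $c_1>0$. Set $\gamma_0=\max(1,8/c_1^2)$. For $\gamma>\gamma_0$ we have $c_1\sqrt{LD}/2\ge L$, and (4) gives
$$I\ge L+c_1\Delta/3.$$

*Step 3: Staircases, for $\gamma\le\gamma_0$.* Put $m=\lceil\gamma^{-1/3}\rceil$. For each $i\ge1$, cut $(2^{-i},2^{1-i}]$ into $m$ equal cells $C_{i1},\dots,C_{im}$, numbered from right to left. For an array $\sigma=(\sigma_{ij})$ of bits, define
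$$g_\sigma=2^{i/2}\Big(1+\frac{2j-1\pm\sigma_{ij}}{6m}\Big)\quad\text{on }C_{ij},$$
with the plus sign on the left half of the cell and the minus sign on the right half. As $4/3<\sqrt2$, this function is nonincreasing, and $g_\sigma(u)\le2u^{-1/2}$. The truncated version is $\min(g_\sigma,2^{(d+1)/2})$, which agrees with $g_\sigma$ on the cells with $i\le d$. Under the prior, the bits are independent and fair.

For $k^{-1}\le\theta\le k^{-1/4}$, the cells with $i\le d$ give $M\ge\theta^2d$. The bound $w\le5u^{-1/2}$ gives $M=O(\theta^2D)$. So $K(f)\asymp\theta^2D$ in this range, by (10).

Fix a target $I\in[L/2,2L]$. The divergence $K(f)$ is continuous and strictly increasing in $\theta$, and $L\le k^{1/3}$ by (2). Hence there is a unique $\theta_\sigma$ in the above range whose density $f_\sigma$ satisfies $kK(f_\sigma)=I$. Uniformly in $\sigma$ and $I$,
$$\theta_\sigma^2\asymp\frac L{kD},\qquad \theta_\sigma2^{d/2}=O(k^{-1/12}).\tag{12}$$
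In particular $f_\sigma\to1$ uniformly on the cells with $i\le d$. In the truncated version this holds on all of $(0,1)$.

*Step 4: Separating the staircases.* Suppose $d/2<i\le d$, $\sigma_{ij}=1$ and $\sigma'_{ij}=0$. Let $\psi=\log(f_\sigma/f_{\sigma'})$. For $u$ in the left half of $C_{ij}$ and $u'=u+2^{-i}/(2m)$, (12) gives
$$\psi(u')-\psi(u)\ge\frac{\theta_\sigma2^{i/2}}{3m}-\frac{\theta_{\sigma'}2^{-i}}{2m}\ge\frac{\theta_\sigma2^{i/2}}{4m}.$$
Since $\psi(u)^2+\psi(u')^2\ge\frac12(\psi(u')-\psi(u))^2$, we get $\int_{C_{ij}}\psi^2\ge\theta_\sigma^2/(64m^3)$. Both densities exceed $1/2$ on this cell, so $(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}})^2\ge\psi^2/8$ there.

There are at least $md/2$ cells with $d/2<i\le d$. By the Gilbert–Varshamov bound, there are at least $e^{md/16}$ arrays supported on these cells whose pairwise Hamming distances are at least $md/8$. Whenever $\sigma$ and $\sigma'$ differ on that many of these cells, summing over cells and using (12) gives
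$$\Big(\int\sqrt{f_\sigma f_{\sigma'}}\Big)^k\le\exp\Big(-\frac k2\int\big(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}}\big)^2\Big)\le e^{-c_2L/m^2}.\tag{13}$$
The absolute constant $c_2>0$ does not depend on the target $I$.

Since $\gamma\le\gamma_0$, we have $md\asymp L/m^2\asymp L^{1/3}D^{2/3}$. By (4), there is an absolute constant $c_3>0$ such that
$$c_3\Delta\le\min\Big\{\frac{md}{16},\ \frac{c_2L}{2m^2},\ L\Big\}.$$
We now set $I=L+c_3\Delta-\omega\sqrt L$, which lies in $[L/2,2L]$. We keep a set $\mathcal C$ of $J=\lceil e^{c_3\Delta}\rceil$ of the separated arrays.

*Step 5: The staircase mixture is undetectable.* Fix any array $\sigma^0$. Let $\nu$ be uniform on the densities $f_\sigma$ with $\sigma\in\sigma^0\oplus\mathcal C$, where $\oplus$ is addition modulo 2. Write $Z_\sigma=Z_{f_\sigma}$, and let $\mathbb P_\sigma$ denote sampling from $f_\sigma$. By Markov's inequality, subadditivity of the square root and (13),
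$$\mathbb P_\sigma\Big(\sum_{\sigma'\ne\sigma}Z_{\sigma'}>Z_\sigma\Big)\le\sum_{\sigma'\ne\sigma}\mathbb E_\sigma\sqrt{Z_{\sigma'}/Z_\sigma}\le2e^{-c_3\Delta}\to0.$$
By (9), we also have $\mathbb P_\sigma(\log Z_\sigma>I+\omega\sqrt L/2)\le32/\omega^2$. Outside these two events,
$$\bar Z\le\frac{2Z_\sigma}{J}\le t:=2\exp\big(L-\omega\sqrt L/2\big).$$
Lemma 3 now bounds the average power of any rank test by $\alpha+o(1)$, uniformly in $\sigma^0$. Averaging over a fair random $\sigma^0$ gives the same bound for the prior with independent fair bits.

*Step 6: Conclusion.* Take $c=\min(c_1/3,c_3/2)$.

For Theorem 1, set $\gamma=D/L$. Use the truncated prior of Step 2 if $\gamma>\gamma_0$, and that of Step 3 otherwise. Every instance drawn has properties 1 and 2, and at least one has power no larger than the average.

For Theorem 2, set $\gamma=\beta/(1-\beta)$ and $\omega=L^{1/4}$, so that $\omega\sqrt L=o(\Delta)$. Use the full version of the appropriate prior. Since $r$ and $m$ depend only on $\gamma$, the law of $g$ does not depend on $N$. Let $P_N(g)$ be the smallest power over intervals of length $k$, at the value of $\theta$ chosen above. We have shown that $\mathbb EP_N(g)\le\alpha+o(1)$. By Fatou's lemma, $\mathbb E\liminf_NP_N(g)\le\alpha$. Hence some $g$ satisfies $\liminf_NP_N(g)\le\alpha$, and its $F_0$ has the required properties. ∎

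### 7.4 Proof of Proposition 3

Let $h_1,h_2,\dots$ be Lipschitz functions forming a dense subset of $\{h\in L^2(0,1):\int h=0,\ \int h^2=1\}$. Let $p_{\mathcal T,j}$ be the exact null P-value of $\sum_{v\in\mathcal T}h_j(R_v/N)$. We use (5) with $p_{\mathcal T}=\inf_j2^jp_{\mathcal T,j}$, which is valid by the union bound.

We may assume that $F_0$ has mean 0 and variance 1. Choose $h=h_j$ with $\tau'=\tau\int hQ>1$. Since $\theta\to0$, dominated convergence gives $\int hf=\theta\int hQ+o(\theta)$ and $\int|f-1|=O(\theta)$. As $R_v/N$ is the empirical distribution function evaluated at $U_v$, it follows that $\mathbb E|R_v/N-U_v|=O(N^{-1/2}+\eta\theta)$.

Take $\mathcal T\subset\mathcal S$ from Lemma 1, of length $n$. Then
$$\sum_{v\in\mathcal T}h(R_v/N)=n\int hf+O_P(\sqrt n+n\eta\theta)=(\tau'+o_P(1))\sqrt{2nL}.$$
The numbers $h(i/N)$, $i\le N$, are bounded, with mean $O(1/N)$ and variance $1+o(1)$. Also $L=o(n)$. Bernstein's inequality, which holds without replacement by Lemma 4, gives $-\log p_{\mathcal T,j}\ge(\tau'^2+o_P(1))L$. So (5) holds with probability tending to 1. ∎

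### 7.5 Proofs of Lemma 2 and Theorem 3

For distinct $u_1,\dots,u_n\in(0,1)$, let $G(u_1,\dots,u_n)$ be the maximum of $\sum_i\log h(u_i)$ over nondecreasing densities $h$ on $(0,1)$. The maximizer $\hat f$ is the Grenander estimator, whose standard description we recall.

List the $n$ spacings between the points, starting from the endpoint 1 and moving left. Form the greatest convex minorant of their partial sums. A face of length $n_b$ and increment $W_b$ corresponds to an interval of length $W_b$ containing $n_b$ points. On that interval $\hat f=n_b/(nW_b)$, and below the smallest point $\hat f=0$. In particular,
$$G=\sum_bn_b\log\frac{n_b}{nW_b}=nK(\hat f),\qquad \sum_i\big(\hat f(u_i)-1\big)=n\chi^2(\hat f).\tag{14}$$
Write $G_n$ for $G$ evaluated at $n$ independent uniform variables. The following bound is proved in Section 7.6.

**Lemma 5.** *For all $n\ge1$ and $y>0$,* $\ \log\mathbb E\exp\{(1-y^{-2})G_n\}\le(y-1)\log n+5y^2$.

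*Proof of Lemma 2.* Let $\Psi(x)=\sup_h\sum_jx_j\log h(j)$, with $h$ as in (6). This is a convex function. We have $\Lambda_{\mathcal T}=\Psi(\mathbf 1_A)$, where the set $A$ of ranks in $\mathcal T$ is a uniform $n$-subset of $\mathcal V$.

Generate the draws in Lemma 4 as $\lceil NU_i\rceil$, with $U_i$ uniform. Each function $u\mapsto h(\lceil Nu\rceil)$ is a nondecreasing density, so $\Psi(C)\le G_n$. Apply Lemma 4 to the convex function $\exp\{(1-y^{-2})\Psi\}$, and then apply Lemma 5. ∎

We turn to Theorem 3. The level follows from Lemmas 1 and 2. Under the alternative, $k\log B\ge I\ge L$, so $k\to\infty$. Take $\mathcal T\subset\mathcal S$ from Lemma 1, of length $n$. Let $G$ and $\hat f$ be computed from $(U_v:v\in\mathcal T)$.

*Step 1: Signal and noise add.* Let $F(u)=\int_0^uf$. If $h$ is a nondecreasing density, so is $f\cdot(h\circ F)$. Therefore
$$G\ge Y_{\mathcal T}+G\big(F(U_v):v\in\mathcal T\big),$$
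and the last term is distributed as $G_n$. Lemma 5 with $y=1-(\log n)^{-1/2}$ gives
$$\mathbb E\exp\big\{(y^{-2}-1)(\tfrac12\log n-G_n)\big\}=O(1).$$
Hence $G_n\ge\frac12\log n-O_P(\sqrt{\log n})$. Together with (9),
$$G\ge I+D/2-O_P\big(\sqrt I+I/L+\sqrt D\big).\tag{15}$$

*Step 2: Passing to the ranks.* In (6), take $h(j)$ proportional to $\hat f(U_{(j)})$, where $U_{(j)}$ is the $j$th smallest of all $N$ variables. Using $\log x\le x-1$,
$$\Lambda_{\mathcal T}\ge G-\frac nN\sum_{v\in\mathcal V}\big(\hat f(U_v)-1\big).$$
By (14), the indices $v\in\mathcal T$ contribute at most $\eta k\chi^2(\hat f)$ to the subtracted term. Given $(U_v:v\in\mathcal T)$, the contribution of the other indices has mean
$$\frac nN(k-n)\int(\hat f-1)(f-1)\le\eta k\big(\chi^2(\hat f)+\chi^2(f)\big)$$
and variance at most $B\eta k\chi^2(\hat f)$.

Next, $\|\hat f\|_\infty=\sup_t\#\{v\in\mathcal T:U_v\ge1-t\}/(nt)$. The uniform empirical distribution function $\mathbb G_n$ satisfies $\mathbb P(\sup_t\mathbb G_n(t)/t>x)=1/x$ for $x\ge1$ (Daniels, 1945). Since $f\le B$, this implies $\|\hat f\|_\infty=O_P(1)$. By (8) and (14), $k\chi^2(\hat f)\le O_P(1)\,G$. Thus
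$$\Lambda_{\mathcal T}\ge(1-O_P(\eta))\,G-O_P(1+\eta I).$$
Because $\eta\le1/L$ and $\eta D\le1$, the bound (15) also holds with $\Lambda_{\mathcal T}$ in place of $G$.

As in Section 7.2, monotonicity lets us replace $I$ in this bound by $L+(1+\varepsilon)\Delta+\omega\sqrt L$. By (4), $\Delta/\sqrt D\to\infty$, so the error is then $O_P(\sqrt L)+o_P(\Delta)$. With probability tending to 1,
$$\Lambda_{\mathcal T}\ge L+\Delta+D/2+\rho,\qquad\text{where } \rho=\tfrac12\big(\varepsilon\Delta+\omega\sqrt L\big).\tag{16}$$

*Step 3: The P-value.* Definition (3) gives the identities
$$L+\Delta+\frac D2=\frac{Dy_*^3}2,\qquad (1-y_*^{-2})\frac{Dy_*^3}2-(y_*-1)D=L.$$
On the event (16), taking $y=y_*$ in (7) therefore gives
$$-\log p_{\mathcal T}\ge L+(1-y_*^{-2})\rho-5y_*^2.$$
There are three cases.

- If $y_*\le2$, then $(1-y_*^{-2})\Delta=\dfrac{3(y_*+1)}{y_*^2(y_*+2)}L\ge L/2$. So $-\log p_{\mathcal T}\ge L+\varepsilon L/4-20$.
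- If $2<y_*\le L^{1/4}$, then $-\log p_{\mathcal T}\ge L+(3\omega/8-5)\sqrt L$.
- If $y_*>L^{1/4}$, take $y=L^{1/4}$ instead. Then $(y-1)D\le2\Delta/3$, and for $L\ge9$,
$$-\log p_{\mathcal T}\ge(1-L^{-1/2})(L+\Delta+\rho)-\tfrac23\Delta-5\sqrt L\ge L+(\omega/3-6)\sqrt L.$$

In each case $-\log p_{\mathcal T}$ eventually exceeds $\log(1/(\alpha\kappa_\ell))=L+O(\log L)$, and the test rejects. ∎

### 7.6 Additional results

#### Proof of Lemma 1

We have $|\mathbb S_\ell|\le(N/\delta_\ell)(2^{\ell+1}/\delta_\ell)\le2q_\ell^22^{q_\ell}$. So $\sum_\ell|\mathbb S_\ell|\kappa_\ell\le\sum_{q\ge1}1/(2q^2)<1$, and the union bound gives the level.

Choose $\ell$ with $2^\ell\le k<2^{\ell+1}$. Then $q_\ell\log2=L+O(1)$, which gives the claim about $\kappa_\ell$. Rounding the endpoints of the interval inward to the grid removes at most $2(\delta_\ell-1)\le2k/q_\ell$ points. ∎

#### Proof of Lemma 5

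We use a classical description of the convex minorant of an $n$-step random walk with independent, identically and continuously distributed increments. Up to order, its faces can be generated as follows. The lengths are the cycle lengths of a uniform permutation of $n$ elements. Given the lengths, the increments are independent, and that of a face of length $j$ is distributed as a sum of $j$ steps. This goes back to Sparre Andersen and Spitzer; see Abramson et al. (2011, Section 2).

Uniform spacings are normalized independent exponential variables. So, as in Groeneboom and Pyke (1983), we may take the $n_b$ in (14) to be these cycle lengths. Given them, $(W_1,W_2,\dots,1-\sum_bW_b)$ is Dirichlet with parameters $(n_1,n_2,\dots,1)$.

Put $s=y^{-2}$ and $\lambda=1-s$. The Dirichlet moment formula gives
$$\mathbb E\big[e^{\lambda G_n}\mid(n_b)\big]=\frac{\Gamma(n+1)}{n^{\lambda n}\Gamma(sn+1)}\prod_b\frac{n_b^{\lambda n_b}\Gamma(sn_b)}{\Gamma(n_b)}.$$
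Write $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\mu(x)}$, where $0<\mu(x)<1/(12x)$ for all $x>0$. With $m_j=y\,e^{\mu(sj)-\mu(j)}$, we have
$$\frac{j^{\lambda j}\Gamma(sj)}{\Gamma(j)}=(s^se^\lambda)^j\,m_j.$$
The geometric factors cancel because $\sum_bn_b=n$. Therefore
$$\mathbb Ee^{\lambda G_n}=\frac{y^2}{m_n}E_n\le y\,e^{1/12}E_n,\qquad\text{where } E_n=\mathbb E\prod_bm_{n_b}.\tag{17}$$

To bound $m_j$, use the recursion $\mu(x)=\mu(x+1)+(x+\frac12)\log(1+1/x)-1$ and the inequality $x\log(1+1/x)\le1-\frac1{2(x+1)}$. They give $\mu(x)\le\frac12\log(1+1/x)$. Hence
$$m_j\le y\sqrt{1+y^2/j}\le y+y^2/\sqrt j.$$

The cycle containing a given element has uniformly distributed length, so $nE_n=\sum_{j=1}^nm_jE_{n-j}$, with $E_0=1$. Cauchy's formula for cycle types gives $\sum_{i\le n}E_i\le\exp(\sum_{j\le n}m_j/j)$. Consequently
$$E_n\le\frac{y+y^2}{n}\exp\big\{y(1+\log n)+\zeta(3/2)\,y^2\big\}.$$
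Insert this in (17), and use $\log y\le y-1$, $\log(1+y)\le y$ and $\zeta(3/2)<2.62$. We obtain
$$\log\mathbb Ee^{\lambda G_n}\le(y-1)\log n+4y-1.9+2.62y^2\le(y-1)\log n+5y^2.\qquad∎$$
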